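\documentclass[oneside,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{assumption}{Assumption}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\RR}{\mathcal{R}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Corr}{Corr}
\DeclareMathOperator{\Oct}{Oct}
\DeclareMathOperator{\dist}{dist}

\title[The Markov property of time-dependent LES]{The Markov property of time-dependent LES of patterned random matrices and approximate groups}
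\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Consider a symmetric $N\times N$ generalized patterned random matrix whose inputs are independent Brownian motions or Ornstein--Uhlenbeck processes, each occurring a bounded number of times in every row. Let $\Gamma_p$ be the limit, on the scale $\sqrt N$, of its time-dependent linear eigenvalue statistic (LES) with test function $x^p$. We ask when $\Gamma_p$ is a Markov process. For even $p\ge4$, we prove that it is Markov if and only if the pattern has $o(N^5)$ pairs of identically labelled rectangles. Using a theorem of Gowers and Long, we show that this holds if and only if the pattern contains no dense approximate group table. We also determine all sets of relaxation rates that the family $(\Gamma_p)_{p\ge1}$ can have, and all possible laws of $\Gamma_4$.
\end{abstract}

\maketitle

\section{Introduction}

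Toeplitz, Hankel and circulant matrices are built from few variables, each repeated according to a fixed rule. Their random versions, together with the banded and block variants, are examples of the generalized patterned random matrices of Kumar, Maurya and Saha \cite{KMS1}. Such a matrix is specified by a symmetric link function $L:[N]^2\to\Z^d$ and a symmetric set $\Delta\subset[N]^2$. We call the elements of $\Delta$ \emph{cells}, the values of $L$ \emph{labels}, and $(L,\Delta)$ a \emph{pattern}. We work with a sequence of patterns $(L_n,\Delta_n)$ of sizes $N=N(n)\to\infty$, and usually omit $n$. The following assumption is in force throughout.

\begin{assumption}\label{ass}
There is an integer $B\ge1$, independent of $n$, such that no label occurs in more than $B$ cells of any row.
\end{assumption}

Let the inputs $a_\ell(t)$, $\ell\in\Z^d$, be independent copies of either a standard Brownian motion or a stationary centered Ornstein--Uhlenbeck (OU) process. Put $A_n(t)=(a_{L(i,j)}(t)\mathbf 1_\Delta(i,j))_{i,j=1}^N$. The time-dependent \emph{linear eigenvalue statistic} (LES) with test function $f$ is
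\[
\kappa_f(t)=\frac1{\sqrt N}\Big[\Tr f\Big(\frac{A_n(t)}{\sqrt N}\Big)-\E\Tr f\Big(\frac{A_n(t)}{\sqrt N}\Big)\Big].
\]
We write $\kappa_p$ when $f(x)=x^p$. It was shown in \cite{KMS2} that $\kappa_p$ converges to a continuous process $\Gamma_p$, provided that certain circuit counts converge and the limiting moments are determinate. That theorem treats all patterns at once, so one can ask how the limit depends on the pattern. The inputs are Markov processes, and our question is the following.
\begin{quote}
\emph{For which patterns is $\Gamma_p$ a Markov process?}
\end{quote}

The process is always Markov for $p=1,2$. For even $p\ge4$ the answer does not depend on $p$, and it is algebraic: $\Gamma_p$ fails to be Markov exactly when, along a subsequence, a dense part of the pattern is approximately a piece of the multiplication table of a group (Theorem \ref{thm:markov}). For instance, with $N$ prime, the link function $i^2+ij+j^2\bmod N$ gives a non-zero Markov limit, while $i^2+j^2\bmod N$ gives a non-Markov limit. We then describe the motion of the whole spectrum in the Markov case, under a condition on the rows (Theorem \ref{thm:rigid}). Finally, we find all possible sets of relaxation rates and all possible laws of $\Gamma_4$ (Theorems \ref{thm:rates} and \ref{thm:four}).

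The earlier work known to us concerns particular models. The eigenvalues of Hermitian Brownian motion form a Markov process \cite{Dyson}, and Chebyshev polynomials split their fluctuations, which are of order one, into independent Markov processes \cite{CD}. For $2\times2$ matrices, the eigenvalues lose the Markov property when the off-diagonal variance is changed to another positive value \cite{FTY}. Limiting covariances were computed for band Toeplitz matrices in \cite{LS} and for circulant-type matrices in \cite{BMS}. For general patterns, \cite{KMS2} expresses the covariance as a sum over combinatorial sentences. We show that the single sentence $(abcd,abcd)$ decides the Markov property for all even $p\ge4$. The passage from this count to groups rests on the inverse theorem of Gowers and Long \cite{GL}.

\vskip2pt
\noindent\textbf{Outline of paper:} Section \ref{sec:prelim} contains the definitions and the results. The Markov criterion and its corollaries are proved in Section \ref{sec:markov}. Section \ref{sec:rigid} treats the motion of the spectrum, Section \ref{sec:rates} the possible limits, and Section \ref{sec:toep} finite families of LES of Toeplitz matrices.

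\section{Preliminaries and main results}\label{sec:prelim}

\subsection{Random processes}
Let $v(t)=\Var a_\ell(t)$ and $\rho(s,t)=\Corr(a_\ell(s),a_\ell(t))$. For $0<s\le t$, we have $\rho(s,t)=\sqrt{s/t}$ for Brownian inputs and $\rho(s,t)=e^{-\theta(t-s)}$ for OU inputs of rate $\theta$. Let $U_1,U_2,\dots$ be independent centered Gaussian processes, where $U_m$ has covariance $\rho(s,t)^m$. Each $U_m$ is Markov. It is an OU process of rate $m\theta$ in the OU case, and it is $t^{-m/2}W(t^m)$, with $W$ a Brownian motion, in the Brownian case.

Let $E_\ell$ be the indicator matrix of the cells with label $\ell$, and let $N_\ell\le BN$ be the number of these cells. For a standard Gaussian vector $g=(g_\ell)$, put
\[
e_\ell=E_\ell/\sqrt N,\qquad X=\sum_\ell g_\ell e_\ell,\qquad F_p(g)=\Tr X^p,\qquad M_k=\E X^k.
\]
We write $\|\cdot\|$ for the operator norm, $\|\cdot\|_q$ for the Schatten $q$-norm, and $|\cdot|_2$ for the Euclidean norm of an array. The array of $m$-th partial derivatives of $F$ is denoted by $D^mF$.

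Let $g'$ be a jointly Gaussian copy of $g$ with $\E g_\ell g'_k=\rho\delta_{\ell k}$. The Hermite expansion of a polynomial $F$ gives
\begin{equation}\label{eq:hermite}
\Cov(F(g),F(g'))=\sum_{m\ge1}\frac{\rho^m}{m!}\,|\E D^mF|_2^2 .
\end{equation}
Hence
\begin{equation}\label{eq:cov}
\Cov(\kappa_p(s),\kappa_p(t))=(v(s)v(t))^{p/2}\sum_{m=1}^pw^{(n)}_{p,m}\,\rho(s,t)^m,\qquad
w^{(n)}_{p,m}:=\frac{|\E D^mF_p|_2^2}{m!\,N}.
\end{equation}
The \emph{weight} $w^{(n)}_{p,m}$ vanishes if $p-m$ is odd. The next lemma is a routine application of Chatterjee's second order Poincar\'e inequality, which was used for patterned matrices in \cite{Cha,AS}. We include its proof in Section \ref{sub:gauss}. Convergence of processes always means convergence in distribution in $C[0,\infty)$.

\begin{lemma}\label{lem:gauss}
For polynomials $f_1,\dots,f_r$, the sequence $(\kappa_{f_1},\dots,\kappa_{f_r})$ is tight. Its subsequential limits are centered Gaussian, and their covariances are the limits of the covariances. In particular, $\kappa_p$ converges if and only if all the limits $w_{p,m}=\lim_nw^{(n)}_{p,m}$ exist, and its limit then has the law of
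\begin{equation}\label{eq:rep}
\Gamma_p(t)=v(t)^{p/2}\sum_{m=1}^p\sqrt{w_{p,m}}\;U_m(t).
\end{equation}
\end{lemma}

We call $\RR_p=\{m:w_{p,m}>0\}$ the set of \emph{relaxation rates} of $\Gamma_p$.

\subsection{Circuits, octahedra and group tables}
A \emph{circuit} of length $m$ is a sequence $i_0,\dots,i_m=i_0$ with every $(i_{k-1},i_k)$ in $\Delta$. Define
\[
\tau_m=N^{-m-1}\,\#\{\text{ordered pairs of circuits of length $m$ with the same label sequence}\}.
\]
In particular, $\tau_2=N^{-3}\sum_\ell N_\ell^2\le B$.

\begin{definition}
For $S\subset\Delta$, let $r_S(a,b,c,d)$ be the number of quadruples $(i,j,i',j')$ such that $(i,j),(i',j),(i',j'),(i,j')$ lie in $S$ and have labels $a,b,c,d$. An ordered pair of such rectangles with the same labels is an \emph{octahedron}. Their number is $\Oct(S)=\sum r_S(a,b,c,d)^2$.
\end{definition}

By symmetry, $\Oct(\Delta)=N^5\tau_4$. We have $r_\Delta\le B^3N$, and only $O(N^3)$ rectangles have a repeated label. So $\Oct(\Delta)$ differs by $O(N^4)$ from the count attached in \cite{KMS2} to the sentence $(abcd,abcd)$.

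\begin{definition}\label{def:table}
Fix $0<\eta<1/8$. A set $S\subset\Delta$ is an \emph{approximate group table} if there are a group $G$ with a bi-invariant metric (possibly taking the value $\infty$) and maps $\phi,\psi:[N]\to G$, $\omega:L(S)\to G$ such that
\begin{enumerate}
\item[(i)] each map sends distinct arguments to points at distance at least $1$;
\item[(ii)] $\dist\big(\phi(i)\psi(j),\omega(L(i,j))\big)\le\eta$ for all $(i,j)\in S$.
\end{enumerate}
Its \emph{density} is $\#S/\max(N,\#L(S))^2$. Let $\alpha_n$ be the largest density of an approximate group table in $(L_n,\Delta_n)$.
\end{definition}

A \emph{partial Latin square} of order $M$ is a labelling of some cells of an $M\times M$ array by at most $M$ labels, with no label repeated in a row or column. Both definitions above apply to it without change.

\begin{lemma}[{\cite[Theorem 1.9]{GL}}]\label{lem:GL}
For all $\varepsilon,\eta>0$ there is $\beta>0$ with the following property. Every partial Latin square of order $M$ with at least $\varepsilon M^5$ octahedra has a set of at least $\beta M^2$ cells satisfying \textup{(i)} and \textup{(ii)} of Definition \ref{def:table}.
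\end{lemma}

Green \cite{Green} proved that one cannot take $\eta=0$ here.

\subsection{Main results}
By Lemma \ref{lem:gauss}, the convergence hypotheses below always hold along a subsequence. The zero process counts as Markov.

\begin{theorem}\label{thm:markov}
Let $p\ge4$ be even, and suppose that $\kappa_p$ converges to $\Gamma_p$. The following are equivalent:
\begin{enumerate}
\item[(i)] $\Gamma_p$ is a Markov process;
\item[(ii)] $\Gamma_p$ has the law of a constant multiple of $v^{p/2}U_2$;
\item[(iii)] $\Oct(\Delta_n)=o(N^5)$;
\item[(iv)] $\alpha_n\to0$.
\end{enumerate}
Moreover, for every single pattern with $\Delta=[N]^2$ and all $s,t>0$, with $\rho=\rho(s,t)$,
\begin{equation}\label{eq:quant}
\rho^2-\Corr(\kappa_p(s),\kappa_p(t))\asymp\rho^2(1-\rho^2)\,\frac{\Oct(\Delta)}{N^2\sum_\ell N_\ell^2},
\end{equation}
where the two implied constants depend only on $p$ and $B$.
\end{theorem}

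Estimate \eqref{eq:quant} does not depend on the normalization of $\kappa_p$, so it also covers patterns whose fluctuations are smaller than $\sqrt N$.

In the next theorem the spectrum moves, to first order, as a semicircle with a random center and radius. Its hypothesis on $M_2$ holds, for example, when $\Delta=[N]^2$ and $B=1$, since then $M_2=I$. Let $\mu$ be the semicircle law on $[-2,2]$.

\begin{theorem}\label{thm:rigid}
Let the inputs be OU processes of unit variance. Suppose that $\Oct(\Delta_n)=o(N^5)$ and $\|M_2-I\|_2^2=o(N)$. Then, for each $t$, the empirical spectral distribution of $A_n(t)/\sqrt N$ converges weakly to $\mu$ in probability. Further, for each $f\in C^1(\R)$ with polynomially bounded derivative,
\begin{equation}\label{eq:rigid}
\kappa_f(t)-\Big(\int f'\,d\mu\Big)\kappa_1(t)-\Big(\frac12\int xf'(x)\,d\mu\Big)\kappa_2(t)\longrightarrow0\quad\text{in }L^2 .
\end{equation}
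\end{theorem}

The semicircle laws of \cite{SSB,BBvH} need conditions that force $\tau_2\to0$, and hence $\Gamma_2=0$. Theorem \ref{thm:rigid} allows every label to fill order $N$ cells. For a randomly arranged model with $N$ independent variables, a semicircle law was proved in \cite{BT}.

We turn to the possible limits. There are either at most two relaxation rates or infinitely many.

\begin{theorem}\label{thm:rates}
Suppose that $\kappa_p$ converges for every $p$, and let $\RR=\bigcup_p\RR_p$.
\begin{enumerate}
\item[(i)] For even $p$, the set $\RR_p$ is empty if $\tau_2\to0$. It is $\{2\}$ if $\tau_2\not\to0$ and $\tau_4\to0$. It is $\{2,4,\dots,p\}$ if $\tau_4\not\to0$.
\item[(ii)] There is $p_0\in\{3,5,\dots\}\cup\{\infty\}$ such that $\Gamma_p$ is Markov for all odd $p<p_0$ and for no odd $p>p_0$. If $\tau_4\to0$, then $p_0=\infty$.
\item[(iii)] The set $\RR\setminus\{1\}$ is one of
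\[
\emptyset,\qquad\{2\},\qquad2\N,\qquad2\N\cup\{m_0,m_0+2,\dots\}\ \text{ with $m_0\ge3$ odd}.
\]
Each of these occurs, both with $1\in\RR$ and with $1\notin\RR$.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm:four}
Every pattern satisfies $3w^{(n)}_{4,4}\le w^{(n)}_{4,2}$. Up to constant factors, the limits of $\kappa_4$ that occur are exactly the processes
\[
v^2\big(\sqrt{1-\lambda}\;U_2+\sqrt\lambda\;U_4\big),\qquad0\le\lambda\le\tfrac14 .
\]
\end{theorem}

The inequality is an equality for a $1\times1$ matrix, and its proof applies to every centered Gaussian real symmetric matrix. We do not know the corresponding sharp statement for even $p\ge6$.

We now apply Theorem \ref{thm:markov} to two classes of link functions.

\begin{corollary}\label{cor:classical}
Let $L$ be the Toeplitz, Hankel, symmetric circulant or reverse circulant link function, and let $\liminf\#\Delta_n/N^2>0$. For even $p\ge4$, no subsequential limit of $\kappa_p$ is Markov.
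\end{corollary}

\begin{corollary}\label{cor:poly}
Let $P\in\Z[x,y]$ be symmetric and non-constant, let $N$ run through primes, and let $L(i,j)=P(i,j)\bmod N$. Obtain $\Delta$ from $[N]^2$ by deleting the rows and columns $i$ for which $P(i,\cdot)$ is a constant polynomial modulo $N$. For even $p\ge4$, every subsequential limit of $\kappa_p$ is non-zero. It is Markov if and only if $P$ has neither of the forms
\begin{equation}\label{eq:special}
Q(F(x)+G(y)),\qquad Q(F(x)G(y)),\qquad Q,F,G\in\mathbb C[z].
\end{equation}
\end{corollary}

For Hermitian Brownian motion, the Markov property of a polynomial LES is restored in the limit by recording the lower powers as well. We do not classify the patterns for which this is possible, but it is not possible for Toeplitz matrices.

\begin{proposition}\label{prop:toep}
Let $L(i,j)=|i-j|$ and $\Delta=[N]^2$, with OU inputs. If one of the polynomials $f_1,\dots,f_r$ has degree at least $4$, then no subsequential limit of $(\kappa_{f_1},\dots,\kappa_{f_r})$ is Markov.
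\end{proposition}

\section{Proof of Theorem \ref{thm:markov}: the Markov property}\label{sec:markov}

\subsection{Proof idea}
The process \eqref{eq:rep} turns out to be Markov precisely when it has at most one rate, so we must decide which weights vanish. We compare all weights with the spectral moments of the symmetric $N^2\times N^2$ matrix
\[
T=\sum_\ell e_\ell\otimes e_\ell,\qquad\text{for which}\qquad
\Tr T^m=\sum_{\ell_1,\dots,\ell_m}(\Tr e_{\ell_1}\cdots e_{\ell_m})^2=N\tau_m .
\]
A related operator on pairs is used in \cite{EMM} to define quasirandom Latin squares. Below, $C$ denotes constants that depend only on $B$ and the exponents involved. We prove three propositions.

\begin{proposition}\label{prop:upper}
We have $w^{(n)}_{p,m}\le C$ for all $m$, and $w^{(n)}_{p,m}\le C\|T\|_m^m/N$ for $m\ge2$. In particular, if $\tau_4\to0$, then $w^{(n)}_{p,m}\to0$ for all $m\ge3$. Also $w^{(n)}_{p,m}\ge\tau_m/m!$ if $p=m$, or if $\Delta=[N]^2$ and $p-m\ge0$ is even.
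\end{proposition}

\begin{proposition}\label{prop:ladder}
For $\varepsilon>0$ there is $\delta=\delta(\varepsilon,p,B)>0$ such that $w^{(n)}_{p,m}\ge\varepsilon$ implies
\[
w^{(n)}_{p+2,m}\ge\delta\ \text{ if }m\ge2,\qquad w^{(n)}_{p+2,m+2}\ge\delta\ \text{ if }m\ge3 .
\]
\end{proposition}

\begin{proposition}\label{prop:group}
We have $\tau_4\ge\alpha_n^{10}$. Conversely, if $\tau_4\ge\varepsilon>0$, then $\alpha_n\ge\beta(\varepsilon,\eta,B)>0$.
\end{proposition}

\subsection{Bounds on the weights}
The entries of $T$ are non-negative, and its row sums are at most $B$ by Assumption \ref{ass}. Since $\Tr T^2\le BN$,
\begin{equation}\label{eq:T}
\|T\|\le B,\qquad\|T\|_q\le BN^{1/q}\quad(q\ge2).
\end{equation}
To bound a row sum of $M_{2s}$, apply Wick's formula and fix a pairing of the $2s$ steps of a walk from the given row. The first step of each pair has at most $N$ choices, and the second has at most $B$. Thus
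\begin{equation}\label{eq:M}
\|M_{2s}\|\le(2s-1)!!\,B^s,\qquad M_{2s+1}=0 .
\end{equation}
The $e_\ell$ are orthogonal, $\|e_\ell\|_2^2\le B$, and $\sum_\ell e_\ell^2=M_2$. So every $N\times N$ matrix $Z$ satisfies
\begin{equation}\label{eq:bessel}
\sum_\ell(\Tr Ze_\ell)^2\le B\|Z\|_2^2,\qquad\sum_\ell\|Ze_\ell\|_2^2\le B\|Z\|_2^2 .
\end{equation}
The norm $\|X\|$ need not be bounded. The next lemma replaces such a bound.

\begin{lemma}\label{lem:holder}
Let $X'$ be a copy of $X$, not necessarily independent of it, and let $Y=X^j\otimes X'^k$. For $q\ge2$ and every deterministic matrix $Z$ with $N^2$ rows, $\E\|YZ\|_q^q\le C\|Z\|_q^q$.
\end{lemma}

\begin{proof}
The Araki--Lieb--Thirring inequality \cite{Araki} states that $\Tr(RAR)^r\le\Tr(R^rA^rR^r)$ for positive semidefinite $A,R$ and $r\ge1$. With $R=(ZZ^{\mathsf T})^{1/2}$ it gives
\[
\|YZ\|_q^q=\Tr(RY^2R)^{q/2}\le\Tr(R^q|Y|^q).
\]
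If $2s\ge(j+k)q$, then $|Y|^q\preceq I+X^{2s}\otimes I+I\otimes X'^{2s}$. Hence $\|\E|Y|^q\|\le C$ by \eqref{eq:M}, and we conclude by taking expectations.
\end{proof}

Now let $X'$ be independent of $X$ and put $Y=X\otimes X'$. H\"older's inequality, first for Schatten norms and then for expectations, yields
\begin{equation}\label{eq:holder}
|\E\Tr(Y^{k_1}Z_1\cdots Y^{k_m}Z_m)|\le C\prod_{i=1}^m\|Z_i\|_{q_i}
\qquad\Big(q_i\ge2,\ \sum_i\frac1{q_i}=1\Big).
\end{equation}

\begin{proof}[Proof of Proposition \ref{prop:upper}]
For non-negative integers $\mathbf k=(k_1,\dots,k_m)$ with sum $p-m$, set
\[
h_{\mathbf k}(\ell_1,\dots,\ell_m)=\E\Tr(X^{k_1}e_{\ell_1}\cdots X^{k_m}e_{\ell_m}).
\]
These numbers are non-negative by Wick's formula. The array $\E D^mF_p$ is a sum of $p!/(p-m)!$ arrays, each equal to some $h_{\mathbf k}$ with its arguments permuted, and every $\mathbf k$ occurs. Therefore
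\begin{equation}\label{eq:wh}
\frac1{m!}\max_{\mathbf k}|h_{\mathbf k}|_2^2\le Nw^{(n)}_{p,m}\le(p!)^2\max_{\mathbf k}|h_{\mathbf k}|_2^2 .
\end{equation}
A product of two traces is the trace of a tensor product, so
\begin{equation}\label{eq:hT}
|h_{\mathbf k}|_2^2=\E\Tr(Y^{k_1}T\cdots Y^{k_m}T).
\end{equation}
For $m\ge2$, this is at most $C\|T\|_m^m\le CN$ by \eqref{eq:holder} and \eqref{eq:T}. For $m=1$, it is at most $B\|M_{p-1}\|_2^2\le CN$ by \eqref{eq:bessel}. The assertion about $m\ge3$ follows from $\|T\|_3^3\le N\sqrt{\tau_2\tau_4}$ and $\|T\|_m^m\le B^{m-4}N\tau_4$ for $m\ge4$.

For the lower bounds, take $\mathbf k=(p-m,0,\dots,0)$. In both cases $M_{p-m}\ge I$ entrywise. Indeed, $M_{2s}\ge M_2^s$ entrywise by Wick's formula, and $M_2$ has unit diagonal when $\Delta=[N]^2$. Hence $|h_{\mathbf k}|_2^2\ge\Tr T^m$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:ladder}]
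By \eqref{eq:wh} and \eqref{eq:hT}, there is a $\mathbf k$ such that
\[
\Tr(HT)\ge\varepsilon_1N,\qquad\text{where }H=\E[Y^{k_1}T\cdots TY^{k_m}],\quad\varepsilon_1=\varepsilon/(p!)^2 .
\]
The matrix $H$ has non-negative entries and contains $m-1$ factors $T$. Let $\gamma>0$ be small in terms of $\varepsilon,p,B$.

\emph{First assertion.} Let $K$ be the diagonal part of $M_2$, so that row $i$ contains $NK_{ii}$ cells. Let $\mathbf k'=(k_1,\dots,k_{m-1},k_m+2)$. Keeping only the Wick pairings that join the two new factors, we get
\[
|h_{\mathbf k'}|_2^2\ge\Tr\big(H(K\otimes K)T\big).
\]
Let $T_0$ agree with $T$ on the rows $(i,i')$ with $\min(K_{ii},K_{i'i'})<\gamma$, and vanish elsewhere. For fixed $i$, the squares of the entries of $T$ in the rows $(i,i')$, $i'\in[N]$, add up to
\[
N^{-2}\sum_{j:(i,j)\in\Delta}N_{L(i,j)}\le BK_{ii}.
\]
Thus $\|T_0\|_2^2\le2B\gamma N$. Apply \eqref{eq:holder} with exponent $2$ for $T_0$ and $2(m-1)$ for each $T$. This gives $\Tr(HT_0)\le C\gamma^{1/2}N$. Since $(K\otimes K)T\ge\gamma^2(T-T_0)$ entrywise,
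\[
|h_{\mathbf k'}|_2^2\ge\gamma^2(\varepsilon_1-C\gamma^{1/2})N .
\]

\emph{Second assertion.} Let $\mathbf k''=(k_1,\dots,k_m,0,0)$, so that $|h_{\mathbf k''}|_2^2=\Tr(HT^3)$. Let $T_1$ agree with $T$ at the entries where $T^3<\gamma T$, and vanish elsewhere. It is symmetric and $0\le T_1\le T$ entrywise. Hence
\[
\|T_1\|_4^4=\Tr T_1^4\le\Tr(T_1T^3)\le\gamma\Tr T^2\le\gamma BN .
\]
Apply \eqref{eq:holder} with exponent $4$ for $T_1$ and $4(m-1)/3$ for each $T$. The latter exponent is at least $2$ because $m\ge3$. We obtain $\Tr(HT_1)\le C\gamma^{1/4}N$. Since $T^3\ge\gamma(T-T_1)$ entrywise,
\[
|h_{\mathbf k''}|_2^2\ge\gamma(\varepsilon_1-C\gamma^{1/4})N .
\]
Both assertions now follow from \eqref{eq:wh}.
\end{proof}

\subsection{Octahedra and groups}

\begin{proof}[Proof of Proposition \ref{prop:group}]
Let $S$ be an approximate group table of density $\alpha>0$. Then $\#S\ge\alpha N^2$ and $\#L(S)\le N/\sqrt\alpha$. Two applications of the Cauchy--Schwarz inequality show that $S$ has at least $\alpha^4N^4$ rectangles. If a rectangle has labels $a,b,c,d$, then bi-invariance gives
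\[
\dist\big(\omega(d),\omega(a)\omega(b)^{-1}\omega(c)\big)\le4\eta .
\]
As $8\eta<1$, the labels $a,b,c$ determine $d$. So $r_S$ is supported on at most $\alpha^{-3/2}N^3$ quadruples, and the Cauchy--Schwarz inequality gives $\Oct(S)\ge\alpha^{10}N^5$.

For the converse we may assume $\varepsilon\le1$. We first pass to a partial Latin square. Let $E^S_\ell$ be the indicator matrix of the cells of $S$ with label $\ell$. For $S,S'\subset\Delta$,
\[
\Big\|\sum_\ell E^S_\ell\otimes E^{S'}_\ell\Big\|_4^4=\sum r_S\,r_{S'}\le\sqrt{\Oct(S)\Oct(S')}.
\]
By the triangle inequality, every partition $\Delta=\bigcup_uS_u$ therefore satisfies
\begin{equation}\label{eq:subadd}
\Oct(\Delta)^{1/8}\le\sum_u\Oct(S_u)^{1/8}.
\end{equation}
Put $\gamma=\varepsilon/(2^8B^2)$, and let $S_0$ consist of the cells whose label has $N_\ell<\gamma N$. Then $r_{S_0}\le\gamma B^2N$, so $\Oct(S_0)\le2^{-8}\varepsilon N^5$.

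The other cells carry at most $N/\gamma$ labels. Each of them shares its label with at most $2B-2$ other cells of its row and column. Greedy colouring splits them into $2B-1$ partial Latin squares, which we regard as having order $M=\lceil N/\gamma\rceil$. By \eqref{eq:subadd}, one of these has at least $(4B)^{-8}\varepsilon N^5\ge c(\varepsilon,B)M^5$ octahedra. Lemma \ref{lem:GL} completes the proof.
\end{proof}

\subsection{Gaussian process}\label{sub:gauss}

\begin{proof}[Proof of Lemma \ref{lem:gauss}]
The weights are bounded, so \eqref{eq:cov} shows that $\E\kappa_p(t)^2=O(1)$ and $\E(\kappa_p(t)-\kappa_p(s))^2=O(|t-s|)$ on bounded intervals, uniformly in $n$. A polynomial $G$ of degree at most $p$ in Gaussian variables satisfies $\E G^4\le9^p(\E G^2)^2$ \cite[Chapter 5]{Janson}. This gives tightness by Kolmogorov's criterion, and also the convergence of covariances.

Let $G$ be a fixed finite linear combination of variables $\kappa_p(t)$. The inputs at the times involved are linear images, of bounded norm, of one standard Gaussian vector. By \cite[Theorem 2.2]{Cha}, the total variation distance from $G$ to the normal law with the same mean and variance is at most
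\begin{equation}\label{eq:cha}
2\sqrt5\,(\E|DG|_2^4)^{1/4}(\E\|D^2G\|^4)^{1/4}/\Var G .
\end{equation}
Since $\|\sum u_\ell e_\ell\|_2^2\le B|u|_2^2$, we have
\[
|DF_p|_2\le p\sqrt{BN}\,\|X\|^{p-1},\qquad\|D^2F_p\|\le p(p-1)B\,\|X\|^{p-2}.
\]
By \eqref{eq:M}, $\E\|X\|^{2s}\le\Tr M_{2s}\le CN$ for every $s$. Hence each fixed moment of $\|X\|$ is $O(N^\gamma)$ for every $\gamma>0$, and the numerator of \eqref{eq:cha} tends to $0$. So every subsequential limit of $G$ is centered normal, possibly zero. The last assertion follows because the weights are bounded and the covariance of \eqref{eq:rep} determines its weights.
\end{proof}

\begin{lemma}\label{lem:one}
The process \eqref{eq:rep} is Markov if and only if $\#\RR_p\le1$.
\end{lemma}

\begin{proof}
Sufficiency is clear. Suppose that $\Gamma_p$ is Markov and non-zero. Choose $0<s<t<u$ with $\rho(s,t)=\rho(t,u)=\rho\in(0,1)$, so that $\rho(s,u)=\rho^2$. Let $J$ be a random integer with $\mathbb P(J=m)$ proportional to $w_{p,m}$. The correlations of a Gaussian Markov process multiply over consecutive intervals. Hence $\E\rho^{2J}=(\E\rho^J)^2$, and $J$ is constant.
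\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:markov}]
Proposition \ref{prop:group} gives (iii)$\Leftrightarrow$(iv). As $p$ is even, Proposition \ref{prop:upper} gives (iii)$\Rightarrow$(ii), and (ii)$\Rightarrow$(i) is immediate.

Suppose that (iii) fails. Along a subsequence, $\tau_4\ge\varepsilon>0$, and hence $\tau_2\ge\varepsilon/B^2$ by \eqref{eq:T}. Thus $w^{(n)}_{2,2}$ and $w^{(n)}_{4,4}$ are bounded below along it. Repeated use of Proposition \ref{prop:ladder} gives $w_{p,2}>0$ and $w_{p,4}>0$. So (i) fails by Lemma \ref{lem:one}.

Finally, let $\Delta=[N]^2$. The left side of \eqref{eq:quant} equals
\[
\sum_{m\ge4}w^{(n)}_{p,m}(\rho^2-\rho^m)\Big/\sum_{m\ge2}w^{(n)}_{p,m}.
\]
Here $\rho^2-\rho^m\asymp\rho^2(1-\rho^2)$ for $4\le m\le p$. By Proposition \ref{prop:upper}, $\sum_{m\ge4}w^{(n)}_{p,m}\asymp\tau_4$ and $\sum_{m\ge2}w^{(n)}_{p,m}\asymp\tau_2$. This proves \eqref{eq:quant}.
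\end{proof}

\subsection{Proofs of the corollaries}

\begin{proof}[Proof of Corollary \ref{cor:classical}]
In each case $\Delta$ is a union of at most two sets, on each of which the label is one of $i+j$, $i-j$, $j-i$, computed in $\Z$ or $\Z_N$. With the discrete metric, these sets are approximate group tables. They have at most $2N$ labels, so $\alpha_n\ge\#\Delta_n/(8N^2)$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:poly}]
Assumption \ref{ass} holds with $B=\deg P$, and for large $N$ at most $B$ rows are deleted. There are at most $N$ labels, so $\tau_2\ge1-o(1)$. The limit is therefore non-zero by Propositions \ref{prop:upper} and \ref{prop:ladder}. Let
\[
\Psi(x,y,x',y')=\big(P(x,y),P(x',y),P(x',y'),P(x,y')\big).
\]
Tao \cite[Section 7]{Tao} proved that if the image of $\Psi$ is not Zariski dense in $\mathbb C^4$, then $P$ has one of the forms \eqref{eq:special}. The converse is clear, since $\Psi$ then factors through a hypersurface.

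If the image is not dense, some non-zero integer polynomial vanishes on it. Then $\Psi$ takes $O(N^3)$ values modulo $N$, and the Cauchy--Schwarz inequality gives $\Oct(\Delta)\ge cN^5$.

If the image is dense, the Jacobian determinant of $\Psi$ is a non-zero integer polynomial. It vanishes modulo $N$ at $O(N^3)$ rectangles, and these lie in $O(N^4)$ octahedra because $r_\Delta\le B^3N$. By B\'ezout's theorem, each fibre of $\Psi$ has at most $B^4$ points with non-zero Jacobian determinant. Hence $\Oct(\Delta)=O(N^4)$. Now apply Theorem \ref{thm:markov}.
\end{proof}

\section{Proof of Theorem \ref{thm:rigid}: motion of the spectrum}\label{sec:rigid}

As in \cite{BBvH}, we use Gaussian interpolation to remove crossing pairings. Our small parameter is $\tau_4$.

\vskip2pt
\noindent\textbf{Factorization.} Identify $\R^{N^2}$ with the $N\times N$ matrices, and let $V$ be the matrix with columns $e_\ell$. Then $\|V\|_4^4=N\tau_2\le BN$. The polarized form of \eqref{eq:hermite} implies
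\[
\Cov(F(g),G(g))=\int_0^1\E\langle DF(g),DG(g')\rangle\,d\rho,
\]
where $g'$ has correlation $\rho$ with $g$. Apply this to the entries of $X^j$ and $X^k$. It shows that $\E[X^j\otimes X^k]-M_j\otimes M_k$ is a sum of $jk$ terms $\int_0^1\E[YTY']\,d\rho$, where $Y$ and $Y'$ have the form in Lemma \ref{lem:holder}. By that lemma,
\[
\|\E[YTY']V\|_2\le\E\big[\|YT\|_4\|Y'V\|_4\big]\le C\|T\|_4\|V\|_4\le C\sqrt N\,\tau_4^{1/4}.
\]
Consequently,
\begin{equation}\label{eq:factor}
\sum_\ell\big\|\E[X^je_\ell X^k]-M_je_\ell M_k\big\|_2^2=o(N).
\end{equation}

\vskip2pt
\noindent\textbf{The semicircle law.} The moments $c_r$ of $\mu$ satisfy $c_0=1$, $c_1=0$ and $c_r=\sum_{j+k=r-2}c_jc_k$ for $r\ge2$. We show by induction that
\begin{equation}\label{eq:scalar}
\|M_r-c_rI\|_2^2=o(N).
\end{equation}
This is trivial for $r=0,1$. Suppose that it holds for $j$ and $k$, and write
\[
M_je_\ell M_k-c_jc_ke_\ell=(M_j-c_jI)e_\ell M_k+c_je_\ell(M_k-c_kI).
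\]
Then \eqref{eq:M}, \eqref{eq:bessel} and \eqref{eq:factor} give
\begin{equation}\label{eq:factor2}
\sum_\ell\big\|\E[X^je_\ell X^k]-c_jc_ke_\ell\big\|_2^2=o(N).
\end{equation}
Gaussian integration by parts yields $M_r=\sum_{j+k=r-2}\sum_\ell e_\ell\,\E[X^je_\ell X^k]$. For any matrices $Z_\ell$ we have $\|\sum e_\ell Z_\ell\|_2^2\le\|M_2\|\sum\|Z_\ell\|_2^2$. Thus $\|M_r-c_rM_2\|_2^2=o(N)$, and the hypothesis on $M_2$ completes the induction.

It follows that $N^{-1}\Tr X^r$ has mean $c_r+o(1)$. Its variance is $O(1/N)$ by Proposition \ref{prop:upper}, and the semicircle law follows.

\vskip2pt
\noindent\textbf{Fluctuations.} By linearity, to prove \eqref{eq:rigid} for polynomials it suffices to take $f=x^p$ with $p\ge3$. We must show that
\[
G=F_p-pc_{p-1}F_1-\tfrac12pc_pF_2
\]
has variance $o(N)$. Use \eqref{eq:hermite} with $\rho=1$. The terms with $m\ge3$ are $o(N)$ by Proposition \ref{prop:upper}. For the other two,
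\begin{align*}
\E\,\partial_aG&=p\Tr\big((M_{p-1}-c_{p-1}I)e_a\big),\\
\E\,\partial_a\partial_bG&=p\sum_{j+k=p-2}\Tr\big((\E[X^je_aX^k]-c_jc_ke_a)e_b\big).
\end{align*}
Their sums of squares are $o(N)$ by \eqref{eq:bessel}, \eqref{eq:scalar} and \eqref{eq:factor2}.

For general $f$ and a polynomial $P$, the Gaussian Poincar\'e inequality and \eqref{eq:bessel} give
\[
\Var\kappa_{f-P}(t)\le\frac BN\,\E\Tr\big[(f'-P')^2(X)\big]\longrightarrow B\int(f'-P')^2\,d\mu .
\]
The limit holds because all moments of the mean spectral distribution converge. Letting $P'\to f'$ in $L^2(\mu)$ proves \eqref{eq:rigid}.\qed

\begin{example}\label{ex:quad}
Let $N>3$ be prime, $L(i,j)=i^2+ij+j^2\bmod N$ and $\Delta=[N]^2$. This polynomial has neither form in \eqref{eq:special}, so $\tau_4\to0$. Two distinct rows agree in exactly one column, so $\|M_2-I\|_2\le1$. Every non-zero label fills $N\pm1$ cells, and so $w^{(n)}_{2,2}=2\tau_2\to2$. Every label occurs at most twice on the diagonal, and so $w^{(n)}_{1,1}\to0$. Theorem \ref{thm:rigid} now shows that $w_{p,2}=p^2c_p^2/2$ and that all other limiting weights vanish. In particular, $\RR=\{2\}$ and $w_{4,2}=32$.
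\end{example}

\section{Proofs of Theorems \ref{thm:rates} and \ref{thm:four}: the possible limits}\label{sec:rates}

We shall use direct sums of two patterns with disjoint sets of labels. Suppose that the blocks take up proportions $z$ and $1-z$ of the rows, and have weights $w'$ and $w''$. By independence and scaling, their direct sum has weights
\begin{equation}\label{eq:sum}
z^{p+1}w'_{p,m}+(1-z)^{p+1}w''_{p,m}.
\end{equation}

\subsection{Relaxation rates}

\begin{proof}[Proof of Theorem \ref{thm:rates}]
If $\tau_2\to0$, then $\RR\subset\{1\}$, and if $\tau_4\to0$, then $\RR\subset\{1,2\}$. If $\tau_m\not\to0$, then $m\in\RR_m$. These three facts follow from Proposition \ref{prop:upper}. By Proposition \ref{prop:ladder}, $m\in\RR_p$ implies $m\in\RR_{p+2}$ when $m\ge2$, and also $m+2\in\RR_{p+2}$ when $m\ge3$. This proves (i) and the list in (iii).

For (ii), let $p_0$ be the least odd $p$ with $\RR_p\not\subset\{1\}$, or $\infty$ if there is none. If $3\le m\in\RR_{p_0}$, then $m,m+2\in\RR_p$ for all odd $p>p_0$. Now apply Lemma \ref{lem:one}.

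It remains to give examples. We pass to subsequences so that all weights converge. A diagonal pattern with a single label has $\kappa_p=N^{(1-p)/2}(a^p-\E a^p)$, where $a$ is its input, and so has $\RR=\{1\}$. By \eqref{eq:sum}, it is therefore enough to realize each set without the rate $1$.

The empty pattern gives $\emptyset$, and Example \ref{ex:quad} gives $\{2\}$. The Hankel pattern with $\Delta=\{(i,j):i+j\text{ odd}\}$ has no circuits of odd length. It gives $2\N$, by Corollary \ref{cor:classical} and (i).

Now fix an odd $m_0\ge3$ and let $N$ be odd. Put
\[
S=\Big\{s\in[N]:\Big|\frac sN-\frac12\Big|<\frac1{2(m_0-1)}\Big\},\qquad\Delta=\{(i,j):i-j\in S\bmod N\},
\]
and use the symmetric circulant link function. If $\Sigma$ is the cyclic shift, then the $e_\ell$ are the commuting matrices $(\Sigma^s+\Sigma^{-s})/\sqrt N$.

Choose $s_1,\dots,s_{m_0-1}$ with every $s_i/N$ sufficiently close to $\frac12+\frac1{2m_0}$. Then these numbers and $s_{m_0}=(m_0+1)N/2-\sum_{i<m_0}s_i$ all lie in $S$. We obtain at least $cN^{m_0-1}$ closed step sequences, and each gives $N^2$ pairs of circuits. Hence $\tau_{m_0}\ge c$ and $m_0\in\RR$.

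Next let $m<m_0$ be odd. A sum of $m$ elements of $S/N$ is at distance less than $1/2$ from $m/2$, so it is not an integer. Thus $\Tr(e_{\ell_1}\cdots e_{\ell_m})=0$ for all labels. Also,
\[
M_2=\frac{\#S}N\,I+\frac1N\sum_{s\in S}\Sigma^{2s},\qquad M_{2r}=(2r-1)!!\,M_2^r .
\]
The second summand of $M_2$ has Schatten $2$-norm at most $1$. So $M_{p-m}$ is a multiple of $I$ plus a matrix $Z$ with $\|Z\|_2\le C$. By commutativity, $h_{\mathbf k}(\ell_1,\dots,\ell_m)=\Tr(Ze_{\ell_1}\cdots e_{\ell_m})$. Repeated use of \eqref{eq:bessel} gives $|h_{\mathbf k}|_2^2\le B^m\|Z\|_2^2\le C$, so $m\notin\RR$. The list in (iii) now forces $\RR=2\N\cup\{m_0,m_0+2,\dots\}$.
\end{proof}

\subsection{The fourth power}

\begin{proof}[Proof of Theorem \ref{thm:four}]
The quantity $[abcd]=\Tr(e_ae_be_ce_d)$ is invariant under rotation and reversal. Consider the arrays $t_1=[acbd]$, $t_2=[abcd]$ and $t_3=[abdc]$, indexed by $(a,b,c,d)$. Permuting the indices shows that they have a common squared norm $x$ and a common pairwise inner product $y\le x$. Put $P_{ab}=\sum_c[abcc]$ and $Q_{ab}=\sum_c[acbc]$. Then $D^4F_4=8(t_1+t_2+t_3)$ and $\E D^2F_4=4(2P+Q)$. Hence
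\begin{equation}\label{eq:w4}
Nw^{(n)}_{4,4}=8(x+2y),\qquad Nw^{(n)}_{4,2}=8\|2P+Q\|_2^2 .
\end{equation}

For a sign $\epsilon$, let $Z^\epsilon_{ac}=(e_ae_c+\epsilon e_ce_a)/\sqrt2$. In the Hilbert--Schmidt inner product,
\[
\langle Z^\epsilon_{ac},Z^\epsilon_{bd}\rangle=t_3+\epsilon t_1,\qquad\langle Z^\epsilon_{ad},Z^\epsilon_{bc}\rangle=t_2+\epsilon t_1 .
\]
For two signs $\epsilon,\epsilon'$, set $u_{cd}=\sum_aZ^\epsilon_{ac}\otimes Z^{\epsilon'}_{ad}$. The Cauchy--Schwarz inequality gives
\[
\langle P+\epsilon Q,P+\epsilon'Q\rangle=\sum_{c,d}\|u_{cd}\|_2^2\ge\Big|\sum_{c,d}\langle u_{cd},u_{dc}\rangle\Big|=\big|(1+\epsilon+\epsilon')y+\epsilon\epsilon'x\big| .
\]
Since $2P+Q=\frac32(P+Q)+\frac12(P-Q)$, we obtain
\[
\|2P+Q\|_2^2\ge\tfrac94(x+3y)+\tfrac32(x-y)+\tfrac14(x-y)=4x+5y\ge3(x+2y).
\]
By \eqref{eq:w4}, this is the required inequality. With \eqref{eq:rep}, it shows that every limit has the stated form.

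To attain every $\lambda$, first take $L(i,j)=i+j$ on the group $\Z_2^k$, with all cells present. The characters diagonalize $X$, and its eigenvalues are independent standard Gaussian variables. The Hermite expansion $\xi^4-3=H_4(\xi)+6H_2(\xi)$ gives $w_{4,4}=24$ and $w_{4,2}=72$. So this pattern has $\lambda=1/4$, while Example \ref{ex:quad} has $\lambda=0$. In their direct sum, the prime number theorem allows any limiting proportion $z\in(0,1)$. By \eqref{eq:sum},
\[
\lambda=\frac{24z^5}{96z^5+32(1-z)^5},
\]
which takes every value in $(0,1/4)$.
\end{proof}

\section{Proof of Proposition \ref{prop:toep}: Toeplitz matrices}\label{sec:toep}

After rescaling the test functions, we may assume that the inputs have unit variance. Let $p\ge4$ be the largest degree, and suppose that some limit is Markov. It is Gaussian and stationary. By \eqref{eq:hermite}, along a further subsequence, its covariance matrix at lag $t$ is $K(t)=\sum_{m=1}^pe^{-m\theta t}K_m$ with $K_m\succeq0$. Translating the circuits with vertices at most $N/2$ shows that $\liminf\tau_p>0$. Hence $K_p\ne0$.

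By taking linear combinations of the $f_i$ and discarding those with zero limit, we may assume that $K(0)=I$. The Markov property gives $K(s+t)=K(s)K(t)$, and so $K_mK_p=0$ for $m<p$. A non-zero vector in the range of $K_p$ then defines a polynomial whose limiting LES has only the rate $p$. This polynomial has degree $p$. Put $m=p-2\ge2$. Only its terms of degrees $m$ and $m+2$ contribute to the rate $m$. So there is a constant $c$ with
\begin{equation}\label{eq:prop}
|\E D^mF_{m+2}-c\,D^mF_m|_2^2=o(N).
\end{equation}

Fix $u\in(0,1)$ and a sufficiently small $\delta>0$. Let $\Lambda$ be the set of label vectors $(\ell_1,\dots,\ell_m)$ with
\[
|\ell_1-uN|\le\delta N,\qquad1\le\ell_3,\dots,\ell_m\le\delta N,\qquad\ell_2=\ell_1+\ell_3+\dots+\ell_m .
\]
Then $\#\Lambda\ge c_\delta N^{m-1}$. For each vector in $\Lambda$, exactly two choices of signs give $\sum\pm\ell_i=0$. A closed step sequence whose partial sums have diameter $b$ gives $(N-b)_+$ circuits. Therefore, uniformly on $\Lambda$,
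\[
D^mF_m=2\,m!\,N^{1-m/2}\big(1-u+O(\delta)\big).
\]

In $\E D^mF_{m+2}$, the given labels are placed in $(m+2)!/2$ ways, and the two remaining steps carry a common label. If these two steps are equal, their label is determined by the signs, and there are only $O(N)$ such circuits. Otherwise the steps are $zN$ and $-zN$, and we sum over $z\in N^{-1}\Z$.

In two thirds of the placements, these steps do not separate $\ell_1$ from $\ell_2$ around the circuit. The rescaled partial sums are then $0,\pm u,z$, up to translation and errors $O(\delta)$. For each of the two choices of signs, there are $N^2(1-u+O(\delta)+o(1))$ circuits. In the remaining third, the rescaled diameter is $u+|z|+O(\delta)$, and $\int(1-u-|z|)_+\,dz=(1-u)^2$. Thus, uniformly on $\Lambda$,
\[
\E D^mF_{m+2}=(m+2)!\,N^{1-m/2}\Big(\tfrac23(1-u)+\tfrac13(1-u)^2+O(\delta)+o(1)\Big).
\]
Now $\#\Lambda\cdot N^{2-m}\ge c_\delta N$. Restrict the sum in \eqref{eq:prop} to $\Lambda$, and let $N\to\infty$ and then $\delta\to0$. We obtain
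\[
c=\binom{m+2}2\Big(1-\frac u3\Big)\qquad\text{for every }u\in(0,1),
\]
which is impossible.\qed

\end{document}
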